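\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=420pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\let\leq\leqslant
\let\geq\geqslant
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Intervals with bandwidth and bounded length]
{On-line coloring of intervals with bandwidth and bounded length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best known algorithm for the on-line coloring of intervals with bandwidth
is $10$-competitive, and Mikos proved that no algorithm has asymptotic ratio
below $4.1626$. We give a deterministic algorithm that uses at most
$4.15\cdot\OPT+O(\log^6\sigma)$ colors when all lengths lie in $[1,\sigma]$.
Bandwidths are arbitrary. Hence, for every fixed range of lengths and on every
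fixed path network, the asymptotic ratio is below Mikos's bound.
If all bandwidths are unit fractions, the factor becomes $5/2+\varepsilon$,
and $5/2$ is optimal as $\sigma$ grows.
A polylogarithmic additive term is unavoidable: every deterministic algorithm
with a factor below $5$ needs $\Omega(\log^{1/3}\sigma)$ additional colors.
\end{abstract}

\maketitle

\section{Introduction}

Two players, Presenter and Algorithm, take part in the \emph{on-line coloring
of intervals with bandwidth}. Presenter reveals closed intervals of the real
line one at a time, each with a bandwidth in $(0,1]$. Algorithm has to color
each interval immediately and permanently. At every point, the intervals of any
one color may have total bandwidth at most $1$. Algorithm tries to use few
colors. All algorithms in this paper are deterministic and see the endpoints of
the intervals.

We write $\OPT$ for the least number of colors in an off-line coloring of the
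presented intervals. The \emph{asymptotic competitive ratio} of a variant of the
game is the infimum of all $r$ for which some algorithm uses at most
$r\cdot\OPT+o(\OPT)$ colors.

We study the game in which all lengths belong to $[1,\sigma]$. It lies between
the unit game and the unrestricted game, which are the two problems considered
by Mikos~\cite{Mikos}. It also contains the motivating application, where
requests are subpaths of a path network with $m$ links. Indeed, a request that
uses links $i,\ldots,j$ can be represented by $[2i,2j+1]$, so we may take
$\sigma=2m$.

\subsection{Previous work}

When every bandwidth is $1$, Kierstead and Trotter~\cite{KT} showed that
$3\cdot\OPT-2$ colors are sufficient and necessary. For arbitrary bandwidths,
the first constant ratio was $195$, due to Adamy and Erlebach~\cite{AE}.
Pemmaraju, Raman and Varadarajan~\cite{PRV} lowered the bound for that
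algorithm to $35$. The best known ratio is $10$, by
Narayanaswamy~\cite{N} and Azar, Fiat, Levy and Narayanaswamy~\cite{AFLN}.
The lower bound $24/7$ of Epstein and Levy~\cite{EL2} was raised to $4.1626$ by
Mikos~\cite{Mikos}, whose strategies use only bandwidths of the form $1/j$.
For unit intervals with bandwidth, Epstein and Levy~\cite{EL1} obtained
asymptotic ratio $3.178$, and Mikos proved a lower bound of $2$.

Lengths in $[1,\sigma]$ were studied without bandwidth by Chybowska-Sok\'o\l,
Gutowski, Junosza-Szaniawski, Mikos and Polak~\cite{Short}. They gave an
algorithm with asymptotic ratio $1+\sigma$. They also proved that for every
$\varepsilon>0$ there is a $\sigma$ for which the asymptotic ratio is at least
$5/2-\varepsilon$, and conjectured that $5/2$ is attainable for every $\sigma$.
Curbelo~\cite{Curbelo} showed that this lower bound becomes $3-\varepsilon$ if
the endpoints are hidden. For arbitrary bandwidths and large $\sigma$, we know
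of no published ratio below $10$.

\subsection{Our result}

Throughout, $\sigma\geq2$.

\begin{theorem}\label{thm:main}
There is an on-line algorithm that colors every sequence of intervals with
arbitrary bandwidths and with lengths in $[1,\sigma]$ using at most
\[
4.15\cdot\OPT+O(\log^6\sigma)
\]
colors. The algorithm does not need to know $\sigma$ or $\OPT$.
\end{theorem}

On a path with $m$ links, the ratio thus falls from $10$ to below Mikos's lower
bound as soon as $\OPT$ exceeds a sufficiently large multiple of $\log^6 m$.
For the bandwidths used in his strategies we find the optimal factor.

\begin{theorem}\label{thm:unit}
For every $\varepsilon>0$ there is an on-line algorithm that uses at most
$(5/2+\varepsilon)\OPT+O_\varepsilon(\log^6\sigma)$ colors whenever all lengths
lie in $[1,\sigma]$ and all bandwidths lie in $\{1,\frac12,\frac13,\ldots\}$.
\end{theorem}

By the lower bound of~\cite{Short}, the asymptotic ratio of this variant tends
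to $5/2$ as $\sigma\to\infty$. The special case of bandwidth $1$ is the
asymptotic bound conjectured there. Our last theorem shows that the additive
terms above are optimal up to the exponent of the logarithm.

\begin{theorem}\label{thm:lower}
For every $c\in[1,5)$ there are $\gamma>0$ and an integer $j$ such that, for all
sufficiently large $\sigma$, Presenter can force at least
$c\cdot\OPT+\gamma\log^{1/3}\sigma$ colors using lengths in $[1,\sigma]$ and
only the bandwidths $1/j$ and $1$.
\end{theorem}

In particular, no factor below $5$ is possible in the unrestricted game.
We do not improve the upper bound of $10$ for that game.

Our starting point is to pack intervals that contain the same integers into
boxes with the Harmonic algorithm of Lee and Lee~\cite{LL}, and to color the
boxes as in~\cite{KT}. This leads to a factor of about
$3\cdot1.691\approx5.07$, with an additive term polynomial in $\sigma$.
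We add three ingredients. An adaptive rounding of endpoints makes the additive
term polylogarithmic. It is an on-line counterpart of the off-line boxing of
Buchsbaum, Karloff, Kenyon, Reingold and Thorup~\cite{BKKRT}. Coloring the boxes
in pairs replaces $3$ by $5/2$. Finally, dividing some colors into two
independently managed parts replaces $1.691$ by $1.657$. The last step borrows
from Refined Harmonic~\cite{LL} the idea of diverting a fixed fraction of a
class, but here the intervals sharing a divided color may have unrelated
endpoints.

\section{Bounded length intervals coloring}

In this section $k$ is the value of $\OPT$ for the whole input, and
$h=\lfloor\log_2(\sigma+1)\rfloor+1$. Both appear only in the analysis.

\begin{definition}
A \emph{frame} is a nonempty finite set of consecutive integers. Two frames
\emph{touch} if some integer of one is at distance at most $1$ from some integer
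of the other. The \emph{core} of an interval $I$ of length at least $1$ is the
frame $I\cap\mathbb Z$.
\end{definition}

An interval of length at least $1$ that contains a point $z$ also contains
$\lfloor z\rfloor$ or $\lceil z\rceil$. Therefore intersecting intervals have
touching cores.

We begin by enlarging the cores, so that few distinct frames pass through any
integer and little bandwidth is added there.

\begin{lemma}\label{lem:round}
Algorithm can assign on-line to each interval $I$ a frame $F(I)$ containing its
core so that, for every integer $x$,
\begin{enumerate}
\item the intervals $I$ with $x\in F(I)\setminus I$ have total bandwidth
$O(h^2k^{2/3})$;
\item $O(hk^{2/3})$ distinct assigned frames contain $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
When an interval arrives, let $K\in\{1,2,4,\ldots\}$ be least such that the total
bandwidth at every integer, including the new interval, is at most $K$. Then
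$K\leq2k$. A \emph{phase} is a maximal sequence of rounds with the same $K$.
The structures below are reset at the start of each phase.

Let $I$ have core $\{l,\ldots,r\}$, and put $t=\lfloor\log_2(r-l+1)\rfloor<h$.
The core contains a multiple of $2^t$. Let $p$ be the least one, and call $(t,p)$
the \emph{anchor} of $I$. The left offset $p-l$ and the right offset $r-p$ belong
to $D=\{0,\ldots,2^{t+1}-1\}$.

For each anchor we keep two partitions of $D$ into blocks, one for left offsets
and one for right offsets. Initially each has the single block $D$. Every block
has a counter that starts at zero. We round each offset of $I$ up to the largest
number in its current block, and add the bandwidth of $I$ to the counter of that
block. If the rounded offsets are $u$ and $v$, we set
$F(I)=\{p-u,\ldots,p+v\}$. Afterwards, any block that has more than one element
and a counter of at least $K^{2/3}$ is replaced by its lower and upper halves.

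Fix a phase and an integer $x$. A frame with anchor $(t,p)$ can contain $x$ only
if $|x-p|<2^{t+1}$. This leaves at most four anchors for each $t$, and at most
$4h$ in total.

If $x\in F(I)\setminus I$, then $|x-p|$ exceeds the offset of $I$ on the side of
$x$ and lies in the same block. So this block has more than one element. At most
$t+1\leq h$ such blocks ever contain $|x-p|$, and each receives bandwidth at most
$K^{2/3}+1$. The phase therefore contributes at most $8h^2K^{2/3}$ to (1).

All intervals with anchor $(t,p)$ contain $p$, so their bandwidths sum to at most
$K$. Hence each of the two partitions undergoes at most $K^{1/3}$ splits and has
at most $3K^{1/3}$ blocks over the whole phase. The anchor produces at most
$9K^{2/3}$ frames, and the phase contributes at most $36hK^{2/3}$ to (2).
Summing over the powers of two up to $2k$ proves both claims.
\end{proof}

The next lemma gives two colors to each frame. Its partition into levels is that
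of Kierstead and Trotter~\cite{KT}.

\begin{lemma}\label{lem:pairs}
Suppose that frames arrive on-line, with repetitions allowed, and that every
integer lies in at most $\omega$ of them. Without knowing $\omega$, Algorithm can
give each frame two colors from $\{1,\ldots,5\omega\}$ so that touching frames
receive disjoint pairs.
\end{lemma}

\begin{proof}
The \emph{level} of a new frame $F$ is the least $i\geq1$ such that every integer
of $F$ lies in fewer than $i$ earlier frames of level at most $i$. Clearly
$i\leq\omega$. By minimality, some $x_F\in F$ lies in at least $i-1$ earlier
frames of level less than $i$; for $i=1$ any element will do. No other frame of
level $i$ contains $x_F$. An earlier one would have prevented $F$ from getting
level $i$, and a later one would itself be prevented from getting it.

Order the frames of one level by the integers $x_F$. If $G<F<H$, then $x_F$
strictly separates $G$ from $H$, so $G$ and $H$ do not touch. Thus only
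consecutive frames of a level can touch, and no frame is ever inserted between
two touching frames.

Each level has five colors of its own, which we call $1,\ldots,5$. The
\emph{type} of a pair $P\subset\{1,2,3,4\}$ is the unordered partition of
$\{1,2,3,4\}$ into $P$ and its complement. There are three types, and two pairs
of different types have a union of size three. Besides the required
disjointness, we maintain two invariants:
\begin{enumerate}
\item[(a)] a frame that uses color $5$ has a predecessor and a successor in its
level and touches both;
\item[(b)] consecutive frames that do not touch have pairs of different types.
\end{enumerate}

Let $F$ be a new frame with predecessor $G$ and successor $H$, either of which
may be absent. Before the arrival of $F$, the frame $G$ touched no successor and
$H$ touched no predecessor. So neither uses color $5$, and if both exist their
types differ.

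If $F$ touches neither, give it a pair whose type differs from theirs. If $F$
touches exactly one, give it the complement of that frame's pair in
$\{1,2,3,4\}$. This keeps the type, so (b) holds on the other side. If $F$
touches both, give it color $5$ and the color of $\{1,2,3,4\}$ that neither uses.
In each case all requirements are preserved.
\end{proof}

We now describe the strategy for Algorithm. It depends on an integer $q\geq24$.

\medskip
\noindent\emph{Classes.}
A bandwidth is \emph{tiny} if it is at most $1/q$. For $1\leq j<q$, bandwidths in
$(\frac1{j+1},\frac1j]$ form class $j$. We replace the first two classes by four:
\[
1a=\left(\tfrac12,\tfrac58\right],\quad
1b=\left(\tfrac58,1\right],\quad
2a=\left(\tfrac13,\tfrac38\right],\quad
2b=\left(\tfrac38,\tfrac12\right].
\]

\medskip
\noindent\emph{Palettes.}
There are three palettes $A$, $B$, $C$, whose colors have capacities $1$,
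$\frac58$, $\frac38$, respectively. Each color of $A$ is a separate actual color.
The $i$-th color of $B$ and the $i$-th color of $C$ together form one further
actual color.

A new interval first receives its frame from Lemma~\ref{lem:round}. For each
frame, its intervals of class $1a$ are counted in successive groups of $40$, and
the last six of each group go to $B$. Likewise, the last three of each $40$
intervals of class $2a$ go to $C$. All other intervals go to $A$.

\medskip
\noindent\emph{Boxes.}
Intervals with the same frame, class and palette are put into \emph{boxes}. At
most one such box is open at a time, and a box is opened only when an interval
needs it. A box of $B$ or $C$ is closed after one interval. A box of $A$ is
closed after one interval for classes $1a,1b$, after two for classes $2a,2b$, and
after $j$ for class $j\geq3$. A box of tiny intervals is closed when its total
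bandwidth exceeds $1-1/q$. No box exceeds the capacity of its palette.

\medskip
\noindent\emph{Colors.}
Each palette runs its own copy of the algorithm from Lemma~\ref{lem:pairs}.
Number the boxes with a given frame and palette in the order of opening. When an
odd-numbered box is opened, submit its frame to that copy. One of the two
returned colors goes to this box, and the other is reserved for the next one.
Every interval takes the color of its box.

\medskip
This coloring is valid. Two different boxes with the same color of a palette come
from different submissions, so their frames do not touch. Their intervals are
therefore disjoint. At any point, an actual color thus carries intervals from at
most one box of $A$, or from at most one box of $B$ and one box of $C$.

To count the boxes, we use the following weights of a bandwidth $b$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|c|c|c|c|c|c|c|}\hline
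\text{class of }b & 1a & 1b & 2a & 2b & 3\leq j<q & \text{tiny}\\ \hline
w_A(b) & 17/20 & 1 & 37/80 & 1/2 & 1/j & b\\ \hline
w_B(b) & 3/20 & 0 & 0 & 0 & 0 & 0\\ \hline
w_C(b) & 0 & 0 & 3/40 & 0 & 0 & 0\\ \hline
\end{array}
\]
Every weight is at most $2b$. For a palette $P$ and a frame $F$, let $w_P(F)$ be
the total $w_P$-weight of all intervals with frame $F$. Let $n_P(F)$ be the
number of boxes of $P$ with that frame. Allowing for one open box in each class
and for incomplete groups of $40$, we have
\begin{equation}\label{eq:boxes}
n_P(F)\leq\frac q{q-1}\,w_P(F)+O(q).
\end{equation}

\begin{lemma}\label{lem:weights}
Put $W_A=1.507$ and $W_B=W_C=0.15$. For each palette $P$, any collection of
bandwidths with sum at most $1$ has total $w_P$-weight at most $W_P$.
\end{lemma}

\begin{proof}
The collection has at most one member of class $1a$ and at most two of class
$2a$. This settles $B$ and $C$. For $A$ we use the inequality
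\[
w_A(b)\leq\left(1+\tfrac1j\right)b
\qquad\text{for all integers } j\geq2 \text{ and all } b\leq\tfrac1j .
\]
If no member exceeds $\frac12$, the total weight is at most $\frac32$.

Suppose that there is a member of class $1b$. The others sum to less than
$\frac38$. If one of them has class $2a$, the remaining ones sum to less than
$\frac1{24}$, and the weight is at most
$1+\frac{37}{80}+\frac{25}{576}<1.506$. Otherwise all the others are at most
$\frac13$, and the weight is at most $1+\frac43\cdot\frac38=1.5$.

Suppose that there is a member of class $1a$. The others sum to less than
$\frac12$. If none of them exceeds $\frac14$, the weight is at most
$\frac{17}{20}+\frac54\cdot\frac12=1.475$. The other cases depend on the second
largest member.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{|c|c|c|}\hline
\text{its class} & \text{sum of the remaining members}
 & \text{bound on the weight}\\ \hline
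2a & <1/6 & \frac{17}{20}+\frac{37}{80}+\frac7{36}<1.507\\ \hline
2b & <1/8 & \frac{17}{20}+\frac12+\frac9{64}<1.491\\ \hline
3  & <1/4 & \frac{17}{20}+\frac13+\frac5{16}<1.496\\ \hline
\end{array}
\]
In all cases the weight is at most $W_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a palette $P$ and an integer $x$. An optimal coloring divides the intervals
containing $x$ into $k$ collections of bandwidth at most $1$. By
Lemma~\ref{lem:weights}, their total $w_P$-weight is at most $W_Pk$.
Lemma~\ref{lem:round}(1) now gives
\[
\sum_{F\ni x}w_P(F)\leq W_Pk+O(h^2k^{2/3}),
\]
where the sum is over distinct assigned frames. By \eqref{eq:boxes} and
Lemma~\ref{lem:round}(2), the number of submissions to $P$ that contain $x$ is
\[
\sum_{F\ni x}\left\lceil\frac{n_P(F)}2\right\rceil
\leq\frac12\cdot\frac q{q-1}\,W_Pk+O(qh^2k^{2/3}).
\]
By Lemma~\ref{lem:pairs}, palette $P$ uses only colors whose index is at most
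five times the right-hand side. Since $B$ and $C$ share their actual colors, the
total number of colors is at most
\begin{equation}\label{eq:total}
\frac52\cdot\frac q{q-1}\bigl(W_A+\max\{W_B,W_C\}\bigr)k+O(qh^2k^{2/3}).
\end{equation}
For $q=1000$, the coefficient of $k$ is
$\frac52\cdot\frac{1000}{999}\cdot1.657<4.147$. Comparing $k$ with
$(h^2/\delta)^3$ shows that, for every $\delta>0$,
\begin{equation}\label{eq:absorb}
h^2k^{2/3}\leq\delta k+\delta^{-2}h^6 .
\end{equation}
A sufficiently small constant $\delta$ gives the bound $4.15k+O(h^6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
No unit fraction belongs to class $1a$ or $2a$, and every unit fraction $b$
satisfies $w_A(b)=b$. Hence \eqref{eq:total} holds with $W_A=1$ and $W_B=W_C=0$.
Choose $q$ so that $\frac52\cdot\frac q{q-1}\leq\frac52+\frac\varepsilon2$, and
apply \eqref{eq:absorb} with $\delta$ small enough in terms of $\varepsilon$ and
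$q$.
\end{proof}

\section{The additive term}

We follow the plan of Mikos~\cite{Mikos}. Presenter first collects thin
\emph{marked} intervals of many colors over a common segment, and then plays the
strategy of Kierstead and Trotter inside it. We need about $2\cdot\OPT$ marked
colors, and we have to keep track of the lengths.

Fix integers $j\geq2$ and $k\geq1$. Presenter stops as soon as $5k$ colors have
appeared, so we may assume that all colors belong to $\{1,\ldots,5k\}$. Put
\[
M=8(j+1)^{5k}+3 .
\]
An open segment $S$ is \emph{available} if every interval presented so far either
contains $S$ or is disjoint from it. In the next two lemmas only the intervals
presented inside $S$ are counted.

\begin{lemma}\label{lem:thin}
For every available segment $S$ and every integer $t\geq0$, Presenter can force
at least $2t/j$ colors on intervals of bandwidth $1/j$ inside $S$, so that
\begin{enumerate}
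\item every point lies in at most $t+j+1$ of these intervals;
\item each of them, at the moment it is presented, contains an open segment of
length at least $|S|/M^t$ that meets none of the others.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a point of $S$ \emph{$c$-pure} if all counted intervals through it have
color $c$. An uncovered point is $c$-pure for every $c$, and such points exist
because $S$ is open. Let $a_c$ be the largest number of intervals through a
$c$-pure point. As $a_c\leq j$, it suffices to force $\sum_ca_c\geq2t$. We use
induction on $t$, presenting nothing for $t=0$.

For $t\geq1$, divide $S$ into $M$ open cells of equal length, numbered from $1$.
Leave the odd cells empty and play the strategy for $t-1$ in each even cell.
There are $4(j+1)^{5k}+1$ even cells, so five of them, say $B_1,\ldots,B_5$ from
left to right, have the same vector $(a_c)$. We leave $B_5$ untouched, which
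preserves all these values in $S$.

Present the closure of the union of $B_1$ and the following empty cell. Let $c$
be its color. This creates a $c$-pure point in $B_1$ that lies in $a_c+1$
intervals. Next choose a $c$-pure point $z\in B_3$ that lies in $a_c$ intervals.
Present the interval from the left end of $B_2$ to $z$, and then the interval
from $z$ to the right end of $B_4$.

If both receive color $c$, then $z$ is $c$-pure and lies in $a_c+2$ intervals.
Otherwise one of them receives a color $d\neq c$, and $B_2$ or $B_4$ contains a
$d$-pure point that lies in $a_d+1$ intervals. In both cases the sum grows by at
least $2$.

The point $z$ lies in at most $j+2$ intervals, and an endpoint of a cell lies in
at most two. Every other point gains at most one interval. This proves (1). Each
of the three new intervals contains an empty cell that the other two avoid.
Together with the induction hypothesis, this proves (2).
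\end{proof}

The next lemma is a form of the lower bound in~\cite{KT}. We include its proof
to control the lengths.

\begin{lemma}\label{lem:KT}
For every available segment $S$ and every integer $t\geq0$, Presenter can force
at least $3t$ colors on intervals of bandwidth $1$ inside $S$. Each of them has
length at least $|S|/M^t$, and every point lies in at most $t+1$ of them.
\end{lemma}

\begin{proof}
For $t\geq1$, divide $S$ as above and play the strategy for $t-1$ in the even
cells. Four of them, say $B_1,\ldots,B_4$ from left to right, use the same set
$\Gamma$ of at least $3(t-1)$ colors. Let $u$ and $w$ be the right ends of $B_1$
and $B_2$, and let $v$ be the left end of $B_4$.

Present the closures of $B_1$ and $B_4$. If they get different colors, present
$[u,v]$. If they get the same color, present $[u,w]$ and $[w,v]$. In either case
the new intervals use three distinct colors. None of these is in $\Gamma$,
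because each new interval contains one of the four cells. An endpoint of a cell
lies in at most two intervals, and every other point gains at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $j\geq2$ with $c(1+2/j)<5$. Presenter starts with a segment $S$ of length
$M^{2jk^2+k}$ and repeats the following step $2k$ times.

Play the strategy of Lemma~\ref{lem:thin} in $S$ with $t=jk$. It forces $2k$
colors, and fewer than $2k$ intervals are marked so far. Hence some interval
receives a color that no marked interval has. Interrupt the strategy at that
moment, mark this interval, and replace $S$ by the segment given by
Lemma~\ref{lem:thin}(2). The new segment is contained in all marked intervals and
is disjoint from all unmarked ones, so it is available.

After these steps, play the strategy of Lemma~\ref{lem:KT} in $S$ with $t=k$.
Its intervals have bandwidth $1$, so they avoid the $2k$ marked colors. Algorithm
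is thus forced to use $5k$ colors.

Each of the $2k$ steps shortens $S$ by a factor of at most $M^{jk}$. All lengths
therefore belong to $[1,M^{2jk^2+k}]$.

It remains to bound $\OPT$. The marked intervals fit in $\lceil2k/j\rceil$
colors. The unmarked intervals of one step have at most $jk+j+1$ members through
any point. Interval graphs are perfect, so they can be split into that many
families of pairwise disjoint intervals. Giving one color to every $j$ families
uses at most $k+2$ colors. The intervals of bandwidth $1$ need at most $k+1$
colors. Unmarked intervals from different steps, including the final play, are
disjoint, so the same colors serve them all. Consequently
\[
\OPT\leq\left(1+\tfrac2j\right)k+3 ,
\]
and this also holds if Presenter stops early. The number of colors used by
Algorithm exceeds $c\cdot\OPT$ by at least
\[
\left(5-c\left(1+\tfrac2j\right)\right)k-3c .
\]
Given $\sigma$, take the largest $k$ with $M^{2jk^2+k}\leq\sigma$. For fixed $j$
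we have $\log M=\Theta(k)$, so $k=\Theta(\log^{1/3}\sigma)$, and the theorem
follows.
\end{proof}

\end{document}
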